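# Finite Termination of a Damped Newton Method for Non-degenerate Piecewise Linear Systems: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Piecewise linear systems, damped Newton method, finite termination, non-degenerate matrix, non-negative least squares

## Abstract

We give a short proof that PLS-DN, the damped Newton method of Yuan & Yan (2012), solves a non-degenerate piecewise linear system in finitely many iterations under the step-size hypothesis of their convergence theorem. The local convergence theory in the original proof is replaced by the pigeonhole principle and one limit. No solution or accumulation point has to be given beforehand, and no neighborhood or residual threshold is constructed. The conclusion is also stronger: the method stops at an exact solution unless its step sizes form a convergent infinite series. A positive-definite example in two variables shows that this exception does occur, so the hypothesis on the step sizes cannot simply be omitted.

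## 1 Introduction

Yuan & Yan (2012) studied Newton's method for the *piecewise linear systems* (PLSs) of Brugnano & Casulli (2009),

$$F(\mathbf x):=\mathbf x+(\mathbf T-\mathbf I)\max\{\mathbf l,\min\{\mathbf u,\mathbf x\}\}-\mathbf b=\mathbf 0. \tag{1}$$

The data are a matrix $\mathbf T\in\mathbb R^{d\times d}$, a vector $\mathbf b\in\mathbb R^d$ and bounds $\mathbf l\le\mathbf u$, where $l_i=-\infty$ and $u_i=+\infty$ are allowed. Their main result concerns a damped method called PLS-DN. If $\mathbf T$ is non-degenerate and the step sizes stay away from zero, then PLS-DN converges globally, at a rate that is at least linear, and reaches an exact solution after finitely many iterations. This paper gives a simpler, self-contained proof of that result.

### 1.1 Notation and Definitions

Maxima and minima of vectors are taken componentwise, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. The principal submatrix of $\mathbf T$ on an index set $J$ is $\mathbf T_{JJ}$, and the empty determinant equals 1.

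**Definition 1 (Non-degeneracy).** *The matrix $\mathbf T$ is non-degenerate if none of its principal minors vanishes. An index $i$ is degenerate at $\mathbf x$ if $x_i\in\{l_i,u_i\}$. A vector with no degenerate index is non-degenerate.*

Clipping to $[\mathbf l,\mathbf u]$ does not increase distances, so $F$ is Lipschitz continuous with constant $L:=1+\|\mathbf T-\mathbf I\|$.

### 1.2 A Motivating Example

The statement to be proved needs some care. Yuan & Yan (2012) deduce finite termination (their Corollary 2) from their Theorems 2–4. Their Theorem 2 assumes that the step sizes satisfy $\liminf t_k>0$, but the corollary does not repeat this assumption.

Read without it, the corollary is false. For $d=1$, $\mathbf T=-1$, $\mathbf b=1$, $\mathbf l=0$ and $\mathbf u=\infty$, the matrix is non-degenerate and $F(x)=-|x|-1$ has no zero. Section 4 shows that the unconditional statement fails even when $\mathbf T$ is positive-definite. We therefore read the corollary with the hypothesis from which it was derived, and we prove it under a weaker one.

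### 1.3 Existing Proofs of Finite Termination

Two earlier arguments are closest to ours.

**Identification near a solution.** Fischer & Kanzow (1996) showed that a Newton step for the linear complementarity problem is exact near a solution. From this they deduced finite termination of the damped method of Harker & Pang (1990); see also Sun et al. (1998). Yuan & Yan (2012) take this route for (1). They show that accumulation points are solutions, and obtain convergence of the whole sequence from strong BD-regularity and a result of Qi (1993). A case analysis then produces a ball in which one step is exact.

**A residual threshold.** The shortest argument we know is due to Roubal (2026, Proposition 4.1 and Corollary 4.5), who treats a different Newton method for complementarity problems on a box. He bounds the inverses of all principal submatrices, and uses a Lipschitz estimate to bound the residual of a candidate solution by the current residual. Comparison with the least positive residual among the finitely many candidates gives a threshold below which the next step is exact. Hence runs with vanishing residuals are finite. This argument can be adapted to PLS-DN.

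We also use two familiar ideas. A Newton step for a piecewise smooth map is a Newton step for one of its pieces (Kojima & Shindo, 1986). For a piecewise linear map there are only finitely many Newton points, so the *undamped* method either stops or cycles (Griewank et al., 2015; Armijo et al., 2022).

### 1.4 Our Contribution

Damped iterates do not lie in a finite set, but the affine pieces that they use do. We fix one piece that recurs infinitely often. If the residuals vanish, the iterates using this piece converge to their own common Newton point. That point is then a solution, and the line search has already tried it.

This needs none of the local theory of the first argument. It also needs none of the three quantitative steps of the second: the uniform inverse bound, the estimate at the candidate, and the least positive residual. It shares with Roubal's proof the use of finitely many candidates and the conclusion that vanishing residuals force termination. Unlike his proof, it yields no explicit threshold.

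Section 2 contains the two lemmas on which the proof rests. Section 3 states the algorithm and proves the theorem. Section 4 discusses learning problems and gives the positive-definite counterexample, and Section 5 concludes.

## 2 Mathematical Background

### 2.1 Affine Pieces

For $\mathbf x\in\mathbb R^d$, freeze the clipping pattern of $\mathbf x$ to obtain the affine map

$$G_{\mathbf x}(\mathbf y):=\mathbf y+(\mathbf T-\mathbf I)\pi_{\mathbf x}(\mathbf y)-\mathbf b,\qquad
[\pi_{\mathbf x}(\mathbf y)]_i:=\begin{cases}l_i&\text{if } x_i<l_i,\\ y_i&\text{if } l_i\le x_i\le u_i,\\ u_i&\text{if } x_i>u_i.\end{cases}$$

We call $G_{\mathbf x}$ the *piece* at $\mathbf x$. There are at most $3^d$ pieces, and

$$G_{\mathbf x}(\mathbf x)=F(\mathbf x). \tag{2}$$

**Lemma 1.** *If $\mathbf T$ is non-degenerate, then every piece is invertible.*

*Proof.* Let $J:=\{i: l_i\le x_i\le u_i\}$. Column $i$ of the linear part of $G_{\mathbf x}$ is column $i$ of $\mathbf T$ if $i\in J$, and column $i$ of $\mathbf I$ otherwise. Its determinant is therefore $\det\mathbf T_{JJ}\neq0$. $\square$

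From now on $\mathbf T$ is non-degenerate. The *Newton point* of $\mathbf x$ is

$$N(\mathbf x):=G_{\mathbf x}^{-1}(\mathbf 0).$$

### 2.2 A Recurring Piece

**Lemma 2.** *Let $\{\mathbf y^{(k)}\}_{k\ge0}$ be any sequence with $F(\mathbf y^{(k)})\to\mathbf 0$. Then some subsequence has a constant Newton point $\mathbf z$ and converges to $\mathbf z$. In particular, $F(\mathbf z)=\mathbf 0$.*

*Proof.* Infinitely many of the $\mathbf y^{(k)}$ have the same piece $G$, and hence the same Newton point $\mathbf z=G^{-1}(\mathbf 0)$. Along these indices, (2) gives

$$\mathbf y^{(k)}=G^{-1}\big(F(\mathbf y^{(k)})\big)\longrightarrow G^{-1}(\mathbf 0)=\mathbf z.$$

Since $F$ is continuous, $F(\mathbf z)=\mathbf 0$. $\square$

## 3 PLS-DN and Its Finite Termination

### 3.1 The Algorithm

The following is Algorithm 2 of Yuan & Yan (2012). In their notation the piece at $\mathbf x^{(k)}$ is $\mathbf y\mapsto(\mathbf I+(\mathbf T-\mathbf I)(\mathbf P^{(k)}-\mathbf Q^{(k)}))\mathbf y-\mathbf c^{(k)}$, so (S.1) agrees with their formula (12). We write $r_k:=\|F(\mathbf x^{(k)})\|$.

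---

**Algorithm 1: PLS-DN.**

Fix $\theta,\sigma\in(0,1)$ and a non-degenerate $\mathbf x^{(0)}$. For $k=0,1,\dots$, stop if $r_k=0$, and otherwise do the following.

**(S.1)** Put $\Delta\mathbf x^{(k)}:=N(\mathbf x^{(k)})-\mathbf x^{(k)}$.

**(S.2)** Let $t_k$ be the first $t$ in the list $1,\theta,\theta^2,\dots$ for which

$$\|F(\mathbf x^{(k)}+t\Delta\mathbf x^{(k)})\|^2\le(1-\sigma t)\,r_k^2. \tag{3}$$

**(S.3)** Put $\tilde{\mathbf x}:=\mathbf x^{(k)}+t_k\Delta\mathbf x^{(k)}$. If $F(\tilde{\mathbf x})=\mathbf 0$, put $\mathbf x^{(k+1)}:=\tilde{\mathbf x}$. Otherwise obtain $\mathbf x^{(k+1)}$ by adding $\delta_k$ to each degenerate component of $\tilde{\mathbf x}$, where

$$0<\delta_k\le\frac{(1-\sqrt{1-\sigma t_k})\,r_k}{2L\sqrt d}. \tag{4}$$

---

The perturbation is meant to keep the iterates non-degenerate, so we take $\delta_k$ different from the numbers $u_i-l_i$. This convention serves only to make the search in (S.2) finite. Near a non-degenerate $\mathbf x^{(k)}$ the map $F$ equals its piece. Hence $F(\mathbf x^{(k)}+t\Delta\mathbf x^{(k)})=(1-t)F(\mathbf x^{(k)})$ for small $t>0$, and (3) holds because $(1-t)^2\le1-\sigma t$. Together with Lemma 1, this shows that every step is well defined.

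### 3.2 Finite Termination

**Theorem 1 (Global Convergence and Finite Termination).** *Let $\mathbf T$ be non-degenerate. Every run of Algorithm 1 has the following properties.*

*(a) Each iteration satisfies $r_{k+1}\le(1-\sigma t_k/4)\,r_k$.*

*(b) Either the run stops at an exact solution of (1), or it is infinite with $\inf_k r_k>0$ and $\sum_k t_k<\infty$.*

*Proof.* Part (a): The perturbation has norm at most $\sqrt d\,\delta_k$. By (3), (4) and $\sqrt{1-s}\le1-s/2$,

$$r_{k+1}\le\sqrt{1-\sigma t_k}\;r_k+L\sqrt d\,\delta_k\le\frac{1+\sqrt{1-\sigma t_k}}{2}\,r_k\le\Big(1-\frac{\sigma t_k}{4}\Big)r_k.$$

Part (b): Suppose that the run is infinite. By (a), $r_k$ decreases to a limit $r\ge0$. If $r=0$, Lemma 2 gives a $k$ with $F(N(\mathbf x^{(k)}))=\mathbf 0$. At that iteration the first trial $t=1$ passes (3), and the run stops at $\mathbf x^{(k+1)}=N(\mathbf x^{(k)})$, a contradiction. Thus $r>0$. Summing $\sigma r\,t_k/4\le r_k-r_{k+1}$ gives $\sum_k t_k\le4r_0/(\sigma r)$. $\square$

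In particular, the hypothesis $\liminf t_k>0$ rules out an infinite run. This is the finite termination theorem of Yuan and Yan.

**Remark 1.** The calculation in (a) is that of Yuan & Yan (2012, (A.6)), and the simplification lies in (b). Non-degeneracy of $\mathbf T$ is used only to invert pieces. The proofs of Theorem 1 and of Corollary 1(c) below therefore apply to any $\mathbf T$ for which the pieces at the iterates are invertible. This is the form of the assumption in their Theorem 4 and Corollary 2.

### 3.3 Rate of Convergence and Local Exactness

The intermediate results of the original analysis were not needed above. They now follow as consequences.

**Corollary 1.** *Let $\mathbf T$ be non-degenerate.*

*(a) No infinite run has a solution of (1) as an accumulation point.*

*(b) Suppose that all step sizes of a run are at least $\tau\in(0,1]$, and put $\rho:=1-\sigma\tau/4$. Then the run stops at a solution $\mathbf x^*$, and its iterates satisfy*

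$$r_k\le\rho^kr_0,\qquad\|\mathbf x^{(k)}-\mathbf x^*\|\le\frac{Cr_0}{1-\rho}\,\rho^k,$$

*where $C$ depends only on $\mathbf T$.*

*(c) Every solution $\mathbf x^*$ has a neighborhood from which one iteration leads exactly to $\mathbf x^*$.*

See Appendix A.1 for the proof. Theorem 1 above covers Theorem 2 of Yuan & Yan (2012). Their Theorem 3 gives a linear rate for infinite runs that accumulate at a solution. Part (a) shows that there are no such runs, and part (b) supplies a linear rate that holds from the first iteration to the last. Part (c) is their Theorem 4.

## 4 Applications to Learning Problems

Yuan & Yan (2012) reduce box constrained least squares, the proximity operator of the elitist Lasso, and primal support vector machines to (1). In each case $\mathbf T$ is symmetric positive-definite, and hence non-degenerate, so Theorem 1 applies. One might hope that positive-definiteness excludes the second alternative in Theorem 1(b). It does not, whatever the line search parameters are.

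**Proposition 1 (An Infinite Run).** *Given $\theta,\sigma\in(0,1)$, put $a:=2/(1-\sqrt\theta)$ and*

$$\mathbf T:=\begin{bmatrix}1&a\\a&1+a^2\end{bmatrix},\qquad\mathbf b:=\begin{bmatrix}1\\-3\end{bmatrix},\qquad\mathbf l:=\mathbf 0,\qquad\mathbf u:=\infty.$$

*Then $\mathbf T$ is positive-definite and $(1,-3-a)'$ solves (1). Nevertheless, Algorithm 1 has an infinite run that converges to $(0,-2)'$, which is not a solution. No iterate of this run is perturbed.*

See Appendix A.2 for the proof. Here $\mathbf T=\mathbf A\mathbf A'$ with $\mathbf A=\begin{bmatrix}1&0\\a&1\end{bmatrix}$, so this is the system associated with the non-negative least squares problem $\min_{\mathbf w\ge\mathbf 0}\frac12\|\mathbf A'\mathbf w-\mathbf A^{-1}\mathbf b\|^2$.

Kinks are a known obstacle to line searches on the squared residual (Dussault et al., 2023), and undamped Newton methods can cycle on positive-definite systems (Armijo et al., 2022). In our example the damped iterates approach a kink without ever crossing it. The starting point is specially chosen and the arithmetic is exact, so the example does not conflict with the good numerical performance reported for PLS-DN.

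## 5 Conclusion

Finite termination of PLS-DN follows from the decrease of the residual and three facts: $F$ is continuous, it has finitely many invertible pieces, and the line search tries the full step first. The only way for the method to fail is through a summable sequence of step sizes, and such a sequence can occur even for non-negative least squares in two variables.

## Appendix

## A Technical Proofs

Neither proof in this appendix is used for Theorem 1.

### A.1 Proof of Corollary 1

*Proof.* Part (a): If a subsequence of an infinite run converged to a solution, continuity would give $\inf_k r_k=0$. This contradicts Theorem 1(b).

Part (b): Termination and the bound on $r_k$ follow from Theorem 1. Let $M$ be the largest norm of the inverse of the linear part of a piece, taken over all index sets $J$ in the proof of Lemma 1. By (2), $\|\Delta\mathbf x^{(k)}\|\le Mr_k$. By (4) and $L\ge1$, the perturbation has norm at most $r_k$. Hence $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\le(M+1)\rho^kr_0$. Summing over the remaining iterations proves the claim with $C=M+1$.

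Part (c): Suppose that there are points $\mathbf y^{(k)}\to\mathbf x^*$ with $N(\mathbf y^{(k)})\ne\mathbf x^*$ for all $k$. Then $F(\mathbf y^{(k)})\to\mathbf 0$, so by Lemma 2 a subsequence converges to its common Newton point. That point must be $\mathbf x^*$, a contradiction. Thus $N\equiv\mathbf x^*$ near $\mathbf x^*$, and there the trial $t=1$ passes (3). $\square$

### A.2 Proof of Proposition 1

*Proof.* Both leading principal minors of the symmetric matrix $\mathbf T$ equal 1, so it is positive-definite. For $x_2\le0$ we have

$$F(\mathbf x)=\mathbf x-\mathbf b+\big(0,\;a\max\{0,x_1\}\big)'. \tag{A.1}$$

This vanishes at $(1,-3-a)'$ and equals $(-1,1)'$ at $(0,-2)'$.

Choose an integer $p\ge1$ such that $q:=\theta^p\le\min\{1/3,\,1-\sqrt\theta\}$, and define

$$\mathbf x(\lambda):=(1-\lambda,\;\lambda-3)',\qquad\lambda_k:=\prod_{j>k}(1-q^j)^{-1},\qquad s_k:=1-\frac1{\lambda_k}.$$

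Since $1-\sum_{j>k}q^j\le\prod_{j>k}(1-q^j)<1-q^{k+1}$, we have

$$q^{k+1}<s_k\le\frac{q^{k+1}}{1-q}\le\frac12. \tag{A.2}$$

Thus $1<\lambda_k\le2$ and $\lambda_k\to1$. Both components of $\mathbf x(\lambda_k)$ are negative, so this point is non-degenerate and its Newton point is $\mathbf b=\mathbf x(0)$.

Start at $\mathbf x^{(0)}:=\mathbf x(\lambda_0)$, and assume inductively that $\mathbf x^{(k)}=\mathbf x(\lambda_k)$. Then $r_k^2=2\lambda_k^2$. The trial point for $t\in(0,1]$ is $\mathbf x((1-t)\lambda_k)$, whose first component is $\lambda_k(t-s_k)$ and whose second is negative. By (A.1), the value of $F$ there is

$$\lambda_k\big(-(1-t),\;\;1-t+a\max\{0,\,t-s_k\}\big)'.$$

There are two cases.

(i) Suppose that $t$ is a power of $\theta$ greater than $q^{k+1}$. Then $q^{k+1}\le\theta t$, and (A.2) gives $s_k\le\theta t/(1-q)\le\sqrt\theta\,t$. Hence $a(t-s_k)\ge2t$. The squared residual is at least $\lambda_k^2\big((1-t)^2+(1+t)^2\big)>r_k^2$, so the trial is rejected.

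(ii) Suppose that $t=q^{k+1}=\theta^{p(k+1)}$. Then $t<s_k$ by (A.2). The squared residual is $(1-t)^2r_k^2$, so the trial is accepted.

Therefore $t_k=q^{k+1}$, and the accepted point is $\mathbf x((1-q^{k+1})\lambda_k)=\mathbf x(\lambda_{k+1})$. It is non-degenerate, so (S.3) leaves it unchanged. This completes the induction, and $\mathbf x^{(k)}\to\mathbf x(1)=(0,-2)'$. $\square$
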